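# The Optimal Time and Space of Sampling with Memoization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive probabilistic program can be sampled faster if its calls are answered from a cache. This paper asks how much faster. Consider a program with $K$ distinct subproblems, whose runs make at most $M$ calls nested at most $D$ deep. Let the query have variance $v$, and let $S$ be its first-order sensitivity to errors in the cache. Ordinary sampling takes about $Mv/\varepsilon^2$ evaluations to reach root mean squared error $\varepsilon\le\sqrt v$. We give a memoized sampler that, with $C\ge 2KM$ cache entries, takes

$$\frac{S^2}{\varepsilon^2}+\frac{M\sqrt v}{\varepsilon}+\frac{M^2v}{C\varepsilon^2}$$

evaluations, up to factors polynomial in $K$ and $D$. When $K$ and $D$ are logarithmic in $M$, $4Kv\le S^2\le Mv$, $v\le 1/4$ and $\varepsilon\le v/128$, we show that all three terms are necessary in the worst case. This holds, up to logarithmic factors, for every algorithm that treats the program's random steps as black boxes.

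---

Exact inference for probabilistic programs owes much of its power to memoization. A run may make exponentially many calls while posing only a few distinct subproblems, and dynamic programming solves each of them once (Koller, McAllester, & Pfeffer 1997; Stuhlmüller & Goodman 2012). But it needs a table over the values that each subproblem can return. Sampling needs no such table, and pays for every call of every run.

Pfeffer (2007) proposed combining the two. His sampler caches sampled values and reuses them, even while computing further values for the cache. He showed experimentally that this helps, and argued that the resulting bias fades with time. Among the questions he left open are when the method is effective, and how to control the space it takes.

We answer both questions in the worst case, for the programs that dynamic programming is meant for: those whose number of subproblems and recursion depth are logarithmic in the length of a run. In the parameter range stated above, and up to logarithmic factors, the best possible speedup over ordinary sampling is

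$$\min\left\{\frac{Mv}{S^2},\ \frac{\sqrt v}{\varepsilon},\ \frac CM\right\}.$$

The first quantity measures how well the query tolerates a noisy cache. The second is the square root of the number of runs that ordinary sampling would need. The third is the number of complete runs that fit in memory. Here memory is counted for programs whose values are small records with pointers.

The upper bound (Theorem 2) allows arbitrary value spaces and control flow that depends on sampled values. It assumes no smoothness or contraction. The lower bound (Theorem 3) applies to algorithms that may inspect values and compute without limit. We also show that, if every step of a program has some noise and its mean run length is comparable to $M$, the sampler is nearly optimal for that individual program (Theorem 4).

The closest relative of Pfeffer's method is population dynamics (Mézard & Montanari 2009), which resamples from one pool of values per level. Olvera-Cravioto (2019) proves its convergence in Wasserstein distance for recursions satisfying Lipschitz conditions. We will see that on general programs it can need $M^2/\varepsilon$ evaluations. Divide-and-conquer sequential Monte Carlo (Lindsten et al. 2017) keeps a population at each node of a fixed tree. U-statistics (Hoeffding 1948) and product-form estimators (Kuntz, Crucinio, & Johansen 2022) recombine independent inputs without bias. Hoeffding's variance expansion is the model for our Theorem 1. Applied to a general program, however, these estimators save only on inputs, and rerun the program for each combination. We know of no earlier matching bounds on the total work, with or without a limit on memory.

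Our sampler indexes its cache by position, an idea taken from packrat parsing (Ford 2002). It wraps the positions around a circle, as in the circular block bootstrap (Politis & Romano 1992). The main lower bound combines collision testing (Paninski 2008), an information argument for streams (Diakonikolas et al. 2019), and the forrelated signs of Aaronson (2010).

## Programs and Their Sensitivity

A *program* has $K$ *keys*, one of which is the root key $o$. A key is a subproblem, such as an expression together with its environment. Each key has a *body*. To *evaluate* the body, one draws a uniform random *seed*, makes a bounded number of calls to keys, and returns a value. Each call, and the returned value, is a measurable function of the seed and the answers to earlier calls. Anything not chosen for memoization is part of a body.

A *run* of key $j$ is the tree obtained by answering every call with a fresh evaluation. We assume that runs are almost surely finite, and write $P_j$ for their law. The *size* of a run is its number of nodes. Its root has depth 1.

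We count body evaluations. An algorithm may evaluate any body, answer its calls with any values, and pause it at a call. It sees the calls and the returned value, but not the seed.

Fix limits $M$ and $D$ and a known real function $f$. The *query* $F$ equals $f$ of the root's value if the run of $o$ has size at most $M$ and depth at most $D$. Otherwise $F=0$. We want $\mu=E[F]$, and we assume that $v=\operatorname{Var}F$ is finite. A program is *bounded* if its runs always respect the limits. *Error* means root mean squared error.

Number the nodes of a run $0,1,2,\dots$ in the order in which they begin. Let $\mathcal F_t$ be generated by the seeds of the nodes before $t$. These seeds determine whether node $t$ exists, its key, and its depth $d_t$. Node $t$ and its descendants form an interval $[t,e_t)$. If node $t$ does not exist, put $e_t=t$ and $d_t=0$. Then

$$\{t\le u<e_t\}\in\mathcal F_u,\qquad d_u=\#\{t: t\le u<e_t\}.\tag{1}$$

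For a function $X$ of the run, write

$$X_t=E[X\mid\mathcal F_t],\qquad \Delta_tX=X_{e_t}-X_t .$$

Thus $\Delta_tF$ is the change in our forecast of the query while call $t$ is carried out. If that call has key $j$ and the earlier seeds are fixed, this change is a function of a run of $j$. Let $G_t$ be that function, regarded as a random element of the Hilbert space $\bigoplus_jL^2(P_j)$. Its other components are zero, and $G_t=0$ if node $t$ does not exist. So $G_t$ is $\mathcal F_t$-measurable, $E\|G_t\|^2=E(\Delta_tF)^2$, and $G_t=0$ for $t\ge M$. Define

$$\varphi=\sum_tE[G_t],\qquad \sigma_j=\|\varphi_j\|,\qquad S^2=\sum_j\sigma_j^2 .$$

We call $S$ the *sensitivity*. It is a condition number. Suppose each call to $j$ is, with probability $\eta$, answered from a faulty cache with law $(1+h)P_j$. The derivative of $\mu$ at $\eta=0$ is then $\langle\varphi_j,h\rangle$. In a bounded program, $\varphi_j$ depends only on the value that the run of $j$ returns.

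## The Basic Idea

Our running example is

```
let t(k) = if k == 0 then leaf()
           else mix(t(k-1), t(k-1)) in
t(K-1)
```

where `leaf` and `mix` may be stochastic. It has $K$ keys, depth $K$, $m=2^{K-1}$ leaves, and size $M=2m-1$.

Suppose $f$ takes values in $[0,1]$, and replacing one argument of `mix` moves the law of its result by at most $1/2$ in total variation. There are $2^i$ calls $i$ levels below the root, and the value of each can move the expected query by at most $2^{-i}$. So every $\varphi_j$ has range at most 1, and $S^2\le K/4$. A cache of about $K/\varepsilon^2$ values per key ought to be enough, to first order, however long the runs are.

### Uniform reuse

The obvious way to use this observation is to keep a pool for each key and answer calls by uniform draws from it. Small sensitivity does not make this safe.

Let `leaf` return a uniform real number, let `mix` form a pair, and let the query ask whether two leaves are equal. Then $\mu=v=S=0$. Suppose the leaf pool has $n$ members, and unfold one root value into a tree. If the tree uses some non-leaf pool member twice, it has equal leaves. Otherwise its leaves are $m$ independent draws from the pool. The expected estimate is therefore at least $1-e^{-m(m-1)/(2n)}$. Error $\varepsilon\le1/2$ requires $n=\Omega(M^2/\varepsilon)$.

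### Reuse by position

We avoid this by controlling where a value may be reused. The cache is a circular table with $L=2M$ columns. In each column, key $j$ has $R_j$ *entries*. An evaluation that starts in column $t$ takes its first answer from column $t+1$. After each answer, it skips ahead by the size of the run behind that answer.

```
value(j, t, r):      // entry r of key j in column t mod L
  if the entry is finished, return its stored pair
  u := t + 1
  evaluate the body of j; whenever it calls a key k:
      choose r' uniformly from {1, ..., R_k}
      (y, size) := value(k, u, r')
      answer the call with y
      u := u + size
  when the body returns x, store and return (x, u - t)
```

The sampler calls `value` on all $LR_o$ entries of the root key. Its estimate $Z$ is the average of their queries.

Entries also record the depth of their runs. A top-level call is abandoned, and scores 0, as soon as its run is known to exceed a limit. Its unfinished evaluations stay paused, with the choices they have made, and later calls may resume them. No entry is evaluated twice, so one table costs at most $L\sum_jR_j$ evaluations. The bookkeeping is constant per entry, plus $O(D)$ per abandoned run.

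When an entry in column $t$ is unfolded, its node number $i$ lies in column $t+i$. No run meets an entry twice within the size limit. Different runs, on the other hand, share a great deal. If every $R_j=R$, two runs in the same columns can share on the order of $M/R$ entries, so we cannot argue that they are usually disjoint. The next section shows that the effect of this sharing on the variance is still described by $\varphi$, with a remainder that does not grow with $M$.

## General Programs

**Theorem 1:** *Take any program, limits $M$ and $D$, and query of finite variance $v$. Let $R=\min_jR_j$. Then $E[Z]=\mu$ and*

$$\left|\operatorname{Var}Z-\sum_j\frac{\sigma_j^2}{LR_j}\right|\le\frac{2D^2v}{R^2}.$$

The proof applies one covariance formula twice, first to the query and then to the vectors $G_t$.

Let $X$ be a square-integrable, $\mathcal F_M$-measurable function of the run, with values in a separable Hilbert space. Call $X$ *tame* if $X_{u+1}=X_u$ whenever $d_u>D$. Write $\operatorname{Var}X=E\|X-EX\|^2$, and define covariances by the inner product.

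The query is tame, because it is zero once a node is too deep. Each $G_t$ is tame as well. Its increments vanish for $u\ge t$, and it is zero if $d_u>D$ for some $u\le t$.

**Lemma 1:** *If $X$ is tame, then $\sum_tE\|\Delta_tX\|^2\le D\operatorname{Var}X$. In particular, $\sum_tE\|G_t\|^2\le Dv$.*

**Proof:** We have $\Delta_tX=\sum_u1\{t\le u<e_t\}(X_{u+1}-X_u)$. By (1) and the orthogonality of martingale increments,

$$\sum_tE\|\Delta_tX\|^2=\sum_uE\big[d_u\|X_{u+1}-X_u\|^2\big]\le D\operatorname{Var}X.\qquad∎$$

Now consider a table whose columns are indexed by all the integers. Give each entry, in advance, an independent seed and an independent uniform variable for each of its choices of $r'$. Unfold two runs $A$ and $B$ from root entries chosen independently and uniformly in two given columns. We index both runs by column. Their increments, and their vectors $G_t$, are zero before they begin and after they end.

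The runs are *joined* at $t$ if they visited a common entry in an earlier column and the run of that entry is still in progress at $t$. Otherwise they are *apart* at $t$. They *meet* at $t$ if they are apart and visit the same entry of column $t$. Call this event $\mathcal M_t$. After meeting, they visit the same entries throughout $[t,e_t)$. These intervals partition the columns in which the runs visit a common entry.

Let $\mathcal G_t$ record the entries that the runs visit before column $t$, with their seeds. Let $\mathcal G_t^+$ also record which entries they visit in column $t$. We need two facts.

1. The seeds in column $t$ are independent of $\mathcal G_t^+$, which depends only on earlier columns and the choice of roots. By induction, given $\mathcal G_t^+$, either run reads independent uniform seeds from column $t$ onward. In particular, each run has law $P_o$.

2. If the runs are apart at $t$ and both call key $j$ there, then $P(\mathcal M_t\mid\mathcal G_t)=1/R_j$. Indeed, each run makes either its initial choice of root, or a choice belonging to its current parent entry. The other run has not visited that parent, since otherwise they would be joined. So the two choices use distinct variables that have not yet been read. In all other cases the probability is zero.

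It follows that for any nonnegative function $Y$ of one of the runs,

$$E[1_{\mathcal M_t}Y]\le E[Y]/R.\tag{2}$$

This is because $E[Y\mid\mathcal G_t^+]$ depends only on that run's earlier seeds, and so is $\mathcal G_t$-measurable.

**Lemma 2:** *Let $X$ and $Y$ be tame, with values in the same space. Then*

$$\operatorname{Cov}(X^A,Y^B)=\sum_tE\big[1_{\mathcal M_t}\langle\Delta_tX^A,\Delta_tY^B\rangle\big],$$

*and this is at most $(D/R)\sqrt{\operatorname{Var}X\operatorname{Var}Y}$ in absolute value.*

**Proof:** Let $x_u$ and $y_u$ be the increments of the two forecasts in column $u$. By fact 1, both have mean zero given $\mathcal G_u^+$. Hence the covariance is $\sum_uE\langle x_u,y_u\rangle$. If the runs visit different entries in column $u$, the increments are conditionally independent and contribute nothing. What remains is

$$\sum_tE\Big[1_{\mathcal M_t}\sum_{t\le u<e_t}\langle x_u,y_u\rangle\Big].$$

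The event $\mathcal M_t\cap\{t\le u<e_t\}$ belongs to $\mathcal G_u^+$. Increments in different columns therefore stay orthogonal when restricted to these events. So we may replace the inner sum by $\langle\Delta_tX^A,\Delta_tY^B\rangle$, which proves the identity. The bound follows from Cauchy–Schwarz, (2) and Lemma 1. ∎

**Proof of Theorem 1:** The query depends only on the first $M$ nodes of a run. Two root entries of the circular table have an offset $h$ with $-M<h\le M$. Their first $M$ nodes lie within $2M$ consecutive columns, which are distinct modulo $L$. The two queries thus have the same joint law as in the infinite table. Consequently $E[Z]=\mu$ and

$$\operatorname{Var}Z=\frac1L\sum_{-M<h\le M}c(h),$$

where $c(h)=\operatorname{Cov}(F^A,F^B)$ for runs starting in columns $0$ and $h$.

Let $W$ multiply the $j$-th component of $\bigoplus_jL^2(P_j)$ by $1/R_j$. Its norm is $1/R$. When the runs meet at key $j$, they share a run of law $P_j$. Lemma 2 and fact 2 give

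$$c(h)=\sum_tE\big[1\{\text{apart at }t\}\,\langle G_t^A,WG_t^B\rangle\big].$$

Put $g_t=E[G_t]$, which is zero outside $0\le t<M$. Then

$$\begin{aligned}c(h)={}&\sum_t\langle g_t,Wg_{t-h}\rangle+\sum_t\operatorname{Cov}(G_t^A,WG_t^B)\\&-\sum_tE\big[1\{\text{joined at }t\}\,\langle G_t^A,WG_t^B\rangle\big].\end{aligned}\tag{3}$$

Apply Lemma 2 to each term of the second sum. By Cauchy–Schwarz and Lemma 1, that sum has absolute value at most

$$\frac D{R^2}\sum_t\sqrt{E\|G_t^A\|^2\,E\|G_t^B\|^2}\le\frac{D^2v}{R^2}.$$

For the third sum, runs that are joined at $t$ must have met at an ancestor of that node. A node with $G_t\ne0$ has fewer than $D$ ancestors. So (2) gives

$$E\big[1\{\text{joined at }t\}\|G_t^A\|^2\big]\le\sum_{s<t}E\big[1_{\mathcal M_s}1\{e_s^A>t\}\|G_t^A\|^2\big]\le\frac DR\,E\|G_t^A\|^2 .$$

The same holds for $B$. By Cauchy–Schwarz and Lemma 1, the third sum also has absolute value at most $D^2v/R^2$.

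Finally, summing the first term of (3) over $h$ gives $\langle\varphi,W\varphi\rangle=\sum_j\sigma_j^2/R_j$. ∎

If memory is short, we fill a table, record its estimate, discard it, and start again. The lower bounds will show that, in the worst case, no cleverer eviction policy does much better.

**Theorem 2:** *Take a program with $K$ keys, limits $M$ and $D$, and a query with variance at most $v$ and sensitivity at most $S$. Let $0<\varepsilon\le\sqrt v$ and $2KM\le C\le\infty$. Given these numbers, the sampler estimates $\mu$ with error at most $\varepsilon$, holds at most $C$ entries at a time, and makes at most*

$$\frac{KS^2}{\varepsilon^2}+\frac{8KDM\sqrt v}{\varepsilon}+\frac{16(KDM)^2v}{C\varepsilon^2}$$

*evaluations.*

**Proof:** Give every key the width

$$R=\min\big\{\lfloor C/(2KM)\rfloor,\ \lceil D\sqrt v/\varepsilon\rceil\big\}.$$

A table has $2KMR\le C$ entries. By Theorem 1, its variance is at most $q=S^2/(2MR)+2D^2v/R^2$. Average $\lceil q/\varepsilon^2\rceil$ independent tables. The cost is at most

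$$2KMR+\frac{KS^2}{\varepsilon^2}+\frac{4KMD^2v}{R\varepsilon^2}.$$

The first term is at most $4KDM\sqrt v/\varepsilon$. If $R\ge D\sqrt v/\varepsilon$, so is the last. Otherwise $R\ge C/(4KM)$, and the last term is at most $16(KDM)^2v/(C\varepsilon^2)$. ∎

Return to the example with $S^2\le K/4$, and take $v$ constant and $\varepsilon=1/M$. Ordinary sampling costs on the order of $M^3$ evaluations. With enough memory, the memoized sampler costs $O(M^2\log^2M)$.

The sampler needs $S$ and $v$ only to choose a budget. Given a budget $N\ge2KM$, it can fill one table with $R=\lfloor N/(2KM)\rfloor$. For a query in $[0,1]$, Theorem 1 then bounds its error by

$$S\sqrt{2K/N}+3KDM/N.\tag{4}$$

## Variations

### Unbounded recursion

Suppose $f$ takes values in $[0,1]$, and a run exceeds the limits with probability $\tau$. Imposing the limits changes the answer by at most $\tau$. It changes $S$ by at most

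$$\sqrt\tau\sum_t\sqrt{P(\text{size}>t)}.$$

To see this, note that $\varphi$ is linear in the query. The discarded part of the query has second moment at most $\tau$. Its vector $G_t$ therefore has $E\|G_t\|^2\le\tau$, and vanishes unless node $t$ exists. Cauchy–Schwarz gives the bound.

For a fixed program whose size has exponential tails, such as a geometric recursion or a subcritical grammar, we may thus take $M$ and $D$ of order $\log(1/\varepsilon)$.

### Rare observations

Rejection can be represented by a special value that is passed up to the root. Let $F$ indicate that a run of a bounded program satisfies its observations, and let $p=E[F]$. For small $p$, rejection sampling needs about $1/(p\delta^2)$ runs to reach relative error $\delta$. With enough memory, Theorem 2 gives the cost

$$\frac{KS^2}{p^2\delta^2}+\frac{8KDM}{\delta\sqrt p}.$$

The explicit factor $M$ now multiplies only the square root of that number of runs. The same table also estimates joint probabilities of the observations and other events.

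### Unequal costs

Suppose an evaluation of key $j$ costs $c_j>0$, including its cache lookups. Fix a bounded program. Take $R_j$ proportional to $\sigma_j/\sqrt{c_j}$, but at least $\varepsilon^{-3/2}$. As $\varepsilon\to0$, Theorem 1 gives the total cost

$$\Big(\big(\textstyle\sum_j\sigma_j\sqrt{c_j}\big)^2+o(1)\Big)\varepsilon^{-2}.$$

So memoization wins at high accuracy whenever this square is less than $v$ times the expected cost of an ordinary run.

## Lower Bounds

### The worst case

To compare cache entries with bits, call a program *compact* if each value and each paused evaluation occupies a constant number of words. These words may point to values returned by its calls. We also require that $f$ can be computed in $O(M)$ words. A word has $O(\log(M/\varepsilon))$ bits. On a compact program, the sampler of Theorem 2 uses $O(C)$ words.

**Theorem 3:** *Let $M=2^K-1$, $0<v\le1/4$, $4Kv\le S^2\le Mv$ and $0<\varepsilon\le v/128$. Consider the compact programs with at most $K$ keys, depth at most $K$ and size at most $M$, whose query is $\{0,1\}$-valued with variance at most $v$ and sensitivity at most $S$. Suppose an algorithm has error at most $\varepsilon$ on all of them, makes at most $N$ evaluations, and carries at most $C\ge1$ bits between evaluations. Then, for an absolute constant $c>0$,*

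$$N\ge c\left(\frac{S^2}{\varepsilon^2}+\frac{M\sqrt v}{\varepsilon}+\frac{M^2v}{C\varepsilon^2}\right).$$

The memory includes paused evaluations and the output. Once it can hold $2KM$ entries, Theorem 2 matches this bound up to a power of $\log(M/\varepsilon)$.

**Proof:** We use two versions of the running example. In both, the algorithm is told everything except the law of `leaf`, and is charged only for leaves.

*The first term.* Let $k$ be the largest power of two with $2kv\le S^2$. Take a tree with $k$ leaves, each equal to 1 with probability $\theta$, and let `mix` be logical or. The query is the root's value. Compare

$$\theta_0=\frac v{2k},\qquad\theta_1=\theta_0+\frac{16\varepsilon}k\le\frac vk.$$

In both cases the variance is at most $v$. A key covering $\ell$ leaves is called $k/\ell$ times and returns 1 with probability at most $\ell v/k$. Its squared sensitivity is at most $kv/\ell$, and these bounds sum to at most $2kv\le S^2$. So both programs are in the class.

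Their answers differ by at least $16\varepsilon(1-\theta_1)^{k-1}\ge8\varepsilon$. By Chebyshev's inequality, the algorithm distinguishes them with probability at least $15/16$. One leaf contributes Kullback–Leibler divergence $O(\varepsilon^2/(kv))$. Pinsker's inequality gives $N=\Omega(kv/\varepsilon^2)=\Omega(S^2/\varepsilon^2)$.

*A program for the other two terms.* Take all $m=2^{K-1}$ leaves, and let `mix` form a pair of pointers. Put

$$V=\left\lceil\binom m2\Big/(2v)\right\rceil.$$

Let $n$ be the largest power of two with $\sqrt n\le v/(128\varepsilon)$. Let $H$ be the Walsh–Hadamard matrix of order $n$, with entries $\pm1$.

A leaf returns an *address* and a *sign*. The address is uniform, and consists of a side (left or right), one of $V$ bins, and a position in $\{1,\dots,n\}$. Two leaves are *linked* if they have the same bin and opposite sides. The query is 1 if exactly one pair of leaves is linked and that pair satisfies $H_{ij}ss'=1$. Here $i,s$ are the position and sign of its left member, and $j,s'$ are those of its right member.

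In the *null* program, signs are fresh fair coins. For each assignment $z$ of signs to the $2Vn$ addresses, there is also a program in which a leaf with address $a$ has sign $z_a$. All these programs are compact.

*These programs are in the class.* Let $Y$ be the number of links, and let $\lambda=E[Y]=\binom m2/(2V)$. Then $2v/3\le\lambda\le v$. Links are pairwise independent, so $q=P(Y=1)$ satisfies

$$v\ge q\ge E[Y]-E[Y(Y-1)]\ge\lambda-\lambda^2\ge v/2.$$

In particular, the variance is at most $v$.

Consider a call covering $\ell$ leaves. Deleting these leaves changes the query only if one of them is linked. Given their values, this has probability at most

$$1\{\text{two of them are linked}\}+\ell(m-1)/(2V).$$

The conditional expectation of the query is within this distance of a constant. The key is called $m/\ell$ times, so its sensitivity is at most

$$\frac m\ell\left(\sqrt{\binom\ell2\Big/(2V)}+\frac{\ell(m-1)}{2V}\right)\le\sqrt\lambda+2\lambda\le2\sqrt v.$$

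The squares sum to at most $4Kv\le S^2$.

*Their answers differ.* The null answer is $q/2$. Write $z^{\rm L}_b$ and $z^{\rm R}_b$ for the sign vectors on the two sides of bin $b$. Given that there is exactly one link, its bin and positions are uniform. So the answer for $z$ is

$$\frac q2\Big(1+\frac{\Phi(z)}{\sqrt n}\Big),\qquad \Phi(z)=\frac1{Vn^{3/2}}\sum_b(z_b^{\rm L})^{\mathsf T}Hz_b^{\rm R}.$$

Since $H/\sqrt n$ is orthogonal, $|\Phi|\le1$.

Choose $z$ at random. For each bin, draw an independent standard Gaussian vector $\gamma_b$, and set

$$z_b^{\rm L}=\operatorname{sign}\gamma_b,\qquad z_b^{\rm R}=\operatorname{sign}(H^{\mathsf T}\gamma_b).$$

On either side alone, the signs are independent and fair. Two standard Gaussians with correlation $\rho$ have sign correlation $(2/\pi)\arcsin\rho$. Hence $E[\Phi]\ge2/\pi$, and so $P(\Phi\ge1/4)>1/2$. When $\Phi\ge1/4$, the answer exceeds the null answer by at least $v/(16\sqrt n)\ge8\varepsilon$.

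The estimate therefore exceeds $q/2+4\varepsilon$ with probability at most $1/16$ under the null program, and at least $15/32$ under the random one. By Pinsker's inequality, the divergence of the second output law from the first exceeds $1/4$.

*Divergence accumulates slowly.* We may assume that exactly $N$ leaves are evaluated. Let $U_t$ be the memory carried forward after $t$ leaves. Let $\kappa_t$ be the divergence of its law under the random program from its law under the null program.

The memory has at most $C$ bits, and each leaf reveals at most one bit of $z$. So the mutual information, in nats, satisfies $I(z;U_t)\le\min(C,N)$. Pinsker's inequality gives $E\big[E[z_a\mid U_t]^2\big]\le2I(z_a;U_t)$. Independence of the signs on each side then gives

$$\sum_aE\big[E[z_a\mid U_t]^2\big]\le4I(z;U_t).$$

Under the random program, given $U_t$, the next leaf has a uniform address $a$ and a sign with mean $E[z_a\mid U_t]$. Under the null program it is uniform and independent of $U_t$. Use data processing and the chain rule, and bound the divergence of the new leaf by its chi-squared distance. This yields

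$$\kappa_{t+1}\le\kappa_t+\frac1{2Vn}\sum_aE\big[E[z_a\mid U_t]^2\big]\le\kappa_t+\frac{2\min(C,N)}{Vn}.$$

Since $\kappa_0=0$ and $\kappa_N>1/4$,

$$N\min(C,N)\ge Vn/8=\Omega(M^2v/\varepsilon^2).$$

This gives both remaining terms. ∎

### Individual programs

A worst-case bound leaves open whether a particular program is much easier. To measure this, we use the hardest-alternative benchmark of Cai and Low (2015). For a bounded program $\Pi$ with query in $[0,1]$, let

$$r(\Pi,N)=\sup_{\Pi'}\ \inf_{\text{algorithms}}\ \max\{\text{error on }\Pi,\ \text{error on }\Pi'\}.$$

The algorithms make at most $N$ evaluations and may be tailored to the pair. The alternative $\Pi'$ has the same keys and obeys the same limits. It may use additional values, to which $f$ and the bodies of $\Pi$ are extended.

Let $p_j$ be the law of the value of key $j$. Call $\Pi$ *$\alpha$-noisy* if each body, after its last call, returns an independent draw from $p_j$ with probability $\alpha$, whatever answers it has received. For example, a body with finitely many possible results can be written this way if each result always has conditional probability at least $\alpha$.

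**Theorem 4:** *Let $\Pi$ be bounded, with query in $[0,1]$ and mean size $\bar M$, and let $N\ge M$. Then $r(\Pi,N)\ge\bar M/(40N)$. If $\Pi$ is $\alpha$-noisy, then also*

$$r(\Pi,N)\ge\frac14\left(\sqrt{\frac\alpha N}\sum_j\sigma_j-\frac{2M}N\right).$$

*Consequently, for $\alpha$-noisy $\Pi$ and $N\ge2KM$, the sampler's error is $O\big(KDM/(\bar M\sqrt\alpha)\big)$ times $r(\Pi,N)$.*

**Proof:** Suppose two programs have answers differing by $g$, and the observations of any algorithm on them are within total variation $1/2$. Then its error on one of them is at least $g/4$. We construct two alternatives of this kind. Put $\gamma=1/(4N)$.

For the first, add a value $\bot$ that every body passes up at once if it receives it. In $\Pi'$, each body also replaces its result by $\bot$ with probability $\gamma$. The total variation is at most $N\gamma=1/4$. A run of $\Pi'$ returns $\bot$ with probability

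$$E\big[1-(1-\gamma)^{\text{size}}\big]\ge\tfrac78\gamma\bar M.$$

One of the choices $f(\bot)=0$ and $f(\bot)=1$ moves the answer by at least half of this. The first claim follows.

For the second, put $\eta=\sqrt{\gamma/\alpha}$ and $h_j=\varphi_j/\sigma_j$, which has mean 0 and variance 1. In the noise step of body $j$, multiply the density of the draw by $(1+\eta h_j)^2/(1+\eta^2)$. If $\sigma_j=0$, put $h_j=0$ and leave the body unchanged.

Whatever answers are supplied, the two laws of a returned value have Hellinger affinity at least

$$1-\alpha+\alpha/\sqrt{1+\eta^2}\ge1-\gamma/2.$$

Over $N$ adaptive evaluations the affinity is at least $7/8$, so the total variation is below $1/2$.

Now list the nodes of a run of $\Pi$ in order of return. If node $u$ has key $j$ and returns $x$ by its noise step, put $a_u=\eta h_j(x)$. Otherwise put $a_u=0$. These are at most $M$ martingale differences, each with conditional variance at most $\gamma$. Hence $Q=\prod_u(1+a_u)$ satisfies $E[Q]=1$ and $E[Q^2]\le1+2M\gamma$, and so does each partial product.

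The likelihood ratio $\Lambda$ of the whole run satisfies $\Lambda\le Q^2$ and $E[\Lambda]=1$. Therefore

$$E|\Lambda-Q^2|\le2M\gamma,\qquad E(Q-1)^2\le2M\gamma,\qquad E\Big(Q-1-\sum_ua_u\Big)^2\le2M^2\gamma^2.$$

The last bound uses orthogonality of martingale increments. Since $Q^2=1+2(Q-1)+(Q-1)^2$, we obtain

$$E\Big|\Lambda-1-2\sum_ua_u\Big|\le7M\gamma.$$

Conditioning on the past at the start of each call gives

$$E\Big[F\sum_ua_u\Big]=\alpha\eta\sum_j\langle\varphi_j,h_j\rangle=\alpha\eta\sum_j\sigma_j.$$

The answer thus moves by at least $\sqrt{\alpha/N}\sum_j\sigma_j-2M/N$, which proves the second claim. The last claim follows from the first two, (4), and $S\le\sum_j\sigma_j$. ∎

## Conclusion

Three things limit what memoization can do for sampling: the sensitivity of the query, the length of a run, and the size of the cache. For compact programs with logarithmically many keys and logarithmic depth, we have determined their combined worst-case cost up to logarithmic factors, in the range of Theorem 3 and for caches of at least $2KM$ entries. One sampler attains that cost. Once the keys are chosen, it needs no annotations saying when to store and when to reuse.

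The bounds also show where the analogy with dynamic programming ends. Even when every key has small sensitivity, black-box estimation can require work proportional to the length of a run. Memoization can reduce the number of times that price is paid to about its square root, and in the worst case no further.

Several cases remain open. The factors of $K$ and $D$ in Theorem 2 matter for programs with many keys or deep recursion, and we do not know whether they are needed. Our sampler requires a cache larger than one run, which may be wasteful when values are short and contain no pointers. Finally, we have treated observations only by rejection. It would be useful to have a counterpart of Theorem 1 for caches that are resampled by importance weight.
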